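\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\Tr{\operatorname{Tr}}
\def\Ad{\operatorname{Ad}}
\def\id{\operatorname{id}}
\def\poly{\operatorname{poly}}
\def\N{\mathcal{N}}
\def\one{\openone}

\begin{document}

\title{Exponential strong converse at the PPT-assisted quantum capacity of finite-dimensional bipartite quantum interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two parties coupled by a bipartite quantum channel can use it to generate entanglement. B\"auml, Das, and Wilde showed that the bidirectional max-Rains information is a strong converse bound for this task when positive-partial-transpose (PPT) operations are free. In this paper, we replace their bound by the capacity itself. For every finite-dimensional bipartite channel, the fidelity of adaptive PPT-assisted protocols decays exponentially at every rate above the PPT-assisted quantum capacity. As an application, we express this capacity, for unitary and isometric interactions, through an interpolation norm of a single copy of the interaction. For short Ising interactions, it equals $\pi/(2\ln2)\approx2.266$ ebits per unit time, strictly between the rate attainable with classical communication and the max-Rains bound.
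\end{abstract}

\maketitle

\textit{Introduction}---When two separately held systems are coupled by a gate, a Hamiltonian, or a common bath, their joint evolution is a bidirectional channel $\N_{A'B'\to AB}$. A basic measure of its strength is the number of ebits that it can generate per use \cite{BHLS03}. This number is hard to control, because Alice and Bob may keep an arbitrarily large entangled memory and feed part of it into every use.

B\"auml, Das, and Wilde \cite{BDW18,DBW20} considered protocols in which PPT-preserving channels \cite{Rai01} are free between the uses. They proved that a protocol generating $\log M$ ebits from $n$ uses with fidelity $1-\varepsilon$ satisfies
\begin{equation}\label{old}
\frac1n\log M\le R^{2\to2}_{\max}(\N)+\delta,\qquad \delta:=\frac1n\log\frac1{1-\varepsilon},
\end{equation}
where $R^{2\to2}_{\max}$ is the bidirectional max-Rains information. Fang and Fawzi \cite{FF21} sharpened this with the geometric R\'enyi divergence, and there are further refinements for point-to-point channels \cite{FaFa21,FST22}. These bounds all descend from the Rains bound. Lami \cite{Lam26} recently found better converses for states and showed that even the regularized Rains bound can exceed the PPT distillable entanglement.

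Strong converses at the capacity itself are now known for unassisted quantum communication \cite{KBKBW26,CT26,BT26}, as is the strong converse for channel discrimination \cite{GJL26}. For point-to-point channels assisted by local operations and classical communication (LOCC), adaptive protocols have been reduced to state distillation \cite{SW26}. These results leave open the smallest rate that can replace $R^{2\to2}_{\max}$ as a strong converse bound for a bidirectional channel.

In this paper, we show that this rate is the PPT-assisted capacity, for every finite-dimensional bidirectional channel. The proof has two parts. First, a protocol with small fidelity can be amplified to a test that succeeds almost surely, although the test need not be a PPT protocol. Second, such a test can be turned back into a sequence of PPT channels by borrowing entanglement and returning it.

As a further result, we obtain a single-copy formula for the capacity of every isometric interaction, and we apply it to the Ising and partial swap gates. We do not give an efficient algorithm for the capacity of a general channel, and we do not address the secret-key bound of \cite{BDW18}.

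\textit{Strong Converse at the Capacity}---We begin with the definitions. Every system is finite dimensional and is divided between Alice and Bob. Write $I=A'B'$, $O=AB$, and $d=|I||O|$. Logarithms are binary, $\|\cdot\|$ is the operator norm, $\Ad V=V(\cdot)V^\dagger$, and $\Phi_M$ is the maximally entangled state of Schmidt rank $M$. We denote transposition of Bob's systems by $\Gamma$ and put $\mathcal A^\Gamma=\Gamma\circ\mathcal A\circ\Gamma$. Inequalities between maps refer to the completely positive (CP) order. A channel $\mathcal P$ is PPT if $\mathcal P^\Gamma\ge0$.

As in \cite{BDW18}, an $(n,M,\varepsilon)$ protocol interleaves $n$ uses of $\N$ with $n+1$ PPT channels, starts with no shared state, and has memories of arbitrary finite size. Its output has overlap at least $1-\varepsilon$ with $\Phi_M$. The capacity $Q(\N):=Q^{2\to2}_{\rm PPT}(\N)$ is the supremum of the rates achievable with $\varepsilon\to0$. Our main result is the following.

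\begin{theorem}\label{main}
For every finite-dimensional bidirectional channel $\N$, there is a constant $C_\N$ such that every PPT-assisted $(n,M,\varepsilon)$ protocol with $\varepsilon<1$ satisfies
\begin{equation}
\frac1n\log M\le Q(\N)+C_\N\,\delta^{1/4}+\delta,\qquad \delta=\frac1n\log\frac1{1-\varepsilon}.
\end{equation}
In particular, the fidelity decays exponentially in $n$ at every rate above $Q(\N)$.
\end{theorem}

To prove it, we measure how far a Hermiticity-preserving map is from being free by its \emph{cost}
\begin{equation}
\kappa(\mathcal A):=\min\{c\geq0:\ \pm\mathcal A^\Gamma\le c\,\mathcal S\text{ for some PPT channel }\mathcal S\}.
\end{equation}
This is a version of the $\kappa$-entanglement \cite{WW18,BDWW19,GS21}. An operator is regarded as the map that prepares it. We use three facts.

(C1) The cost is a norm, is at most one on PPT channels, and is submultiplicative under composition and tensor products. Indeed, if $\pm\mathcal A_i\le\mathcal S_i$, then
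$2(\mathcal S_2\mathcal S_1\pm\mathcal A_2\mathcal A_1)=(\mathcal S_2+\mathcal A_2)(\mathcal S_1\pm\mathcal A_1)+(\mathcal S_2-\mathcal A_2)(\mathcal S_1\mp\mathcal A_1)\ge0$.

(C2) The functional $\Tr[E\,\cdot]$ costs at most $\|E^\Gamma\|$. This is at most $\Tr E$ for $E\ge0$ and equals $1/M$ for $E=\Phi_M$.

(C3) Preparing $\sum_\alpha c_\alpha|\alpha\alpha\rangle$ costs at most $(\sum_\alpha|c_\alpha|)^2$, since the partial transpose has modulus $\sum|c_\alpha c_\beta||\alpha\beta\rangle\langle\alpha\beta|$. The same bound holds for $\Ad(\sum_\alpha c_\alpha P_\alpha)$ with local unitaries $P_\alpha$: prepare that vector, apply controlled local unitaries, and contract with $\sum_\alpha\langle\alpha\alpha|$.

Identify a map $x:I\to O$ with its Choi operator $x(|\Upsilon\rangle\langle\Upsilon|)$ on $\hat IO$, where $|\Upsilon\rangle=\sum_i|ii\rangle_{\hat II}$. A \emph{network} with $r$ slots consists of CP maps $\mathcal P_0:\mathbb C\to L_1I$ and $\mathcal P_j:L_jO\to L_{j+1}I$ for $0<j<r$, together with $\mathcal P_r:L_rO\to L_{r+1}$. No normalization is imposed. Its cost is $\prod_j\kappa(\mathcal P_j)$, and it computes
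\[
w(x_1,\dots,x_r)=\mathcal P_r\circ x_r\circ\cdots\circ\mathcal P_1\circ x_1\circ\mathcal P_0 .
\]
Two networks can be added at no more than the sum of their costs. To do so, rescale each so that its cost lies in $\mathcal P_0$, and keep a classical flag recording which one is running.

If $L_{r+1}=\mathbb C$, we call $w$ a \emph{form}. We write $\kappa(w)$ for the infimum of the costs of its networks and $w(\N)$ for $w(\N,\dots,\N)$. The forms are exactly the functions $\Tr[W(x_1\otimes\cdots\otimes x_r)]$ with $W\ge0$. Such a function is computed by the \emph{Choi network}, which feeds half of $|\Upsilon\rangle$ into each slot, stores everything, and finally applies $W$. This network costs at most $|I|^r\Tr W$.

A form $w$ is a \emph{test} if there are forms $t_0=1,t_1,\dots,t_r$ such that $t_r-w$ is a form and
\begin{equation}\label{test}
t_j(x_1,\dots,x_j)=t_{j-1}(x_1,\dots,x_{j-1})\quad\text{whenever $x_j$ is a channel.}
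\end{equation}
Condition \eqref{test} says that the operator of $t_j$ is $Y_j\otimes\one_O$, where
\begin{equation}\label{comb}
Y_j\ge0,\qquad \Tr Y_1=1,\qquad \Tr_{\hat I}Y_{j+1}=Y_j\otimes\one_O ,
\end{equation}
with the partial trace over the last copy of $\hat I$. These are the usual conditions for a quantum tester \cite{GW07,CDP09}. By \eqref{comb}, $w^{\otimes k}$ is a test with slots $I^k\to O^k$. Completing CP maps to multiples of channels shows that a test obeys
\begin{equation}\label{testbound}
w(x_1,\dots,x_r)\le\textstyle\prod_j\|x_j\|_\diamond\qquad(x_j\ge0).
\end{equation}
The overlap of the output of a protocol with $\Phi_M$ is a test of cost at most $1/M$, with $t_j$ the trace after slot $j$.

Theorem~\ref{main} follows from two propositions, which are proved in the next two sections.

\begin{proposition}\label{realize}
Suppose that $\N$ is not PPT. If $w$ is a test with $r$ slots, $w(\N)=p$, and $\kappa(w)\le c$ with $c>0$, then
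\[
rQ(\N)\ge-p\log c-(1-p)r\log d-2 .
\]
\end{proposition}

\begin{proposition}\label{amplify}
For every $\N$ there is a constant $C$ with the following property. Let $0<\theta\le1/2$, and let $w$ be a test with $n$ slots and $w(\N)\ge2^{-n\theta^4}$. For all large $k$, there is a test $w_k$ with at most $(1+C\theta)nk$ slots such that $\kappa(w_k)\le2^{C\theta nk}\kappa(w)^k$, and $w_k(\N)\to1$ as $k\to\infty$.
\end{proposition}

We claim that every test with $n$ slots, $w(\N)\ge2^{-n\delta}$, and $\kappa(w)\le2^{-nR}$ satisfies
\begin{equation}\label{key}
R\le Q(\N)+C_\N\delta^{1/4}+\delta .
\end{equation}
We may take $\delta>0$. By (C1), $w(\N)\le\kappa(w)\kappa(\N)^n$, so $R\le\log\kappa(\N)+\delta$. This shows that $Q(\N)$ is finite, and it proves \eqref{key} if $\N$ is PPT or $\delta>1/16$. Otherwise, take $\theta=\delta^{1/4}$ and apply Proposition~\ref{realize} to $w_k$. Dividing by $nk$ and letting $k\to\infty$ gives $(1+C\theta)Q(\N)\ge R-C\theta$. This proves \eqref{key}, and hence Theorem~\ref{main}.

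\textit{Realizing a Test with PPT Channels}---The maps in a cheap network for a test may increase the trace by large factors. We will find operators $h$ on the memories such that the weighted trace $\Tr[h\,\cdot]$ does not increase. The following lemma converts a weighted trace into an ordinary one, and the costs of the conversion and its reversal nearly cancel.

\begin{lemma}\label{weight}
Let $h>0$ act on $L$, let $0<\eta<1$, and put $\lambda=32\|h^\Gamma\|/\eta^2$. There are a system $L'$ and CP maps $\mathcal E:L\to L'$ and $\mathcal D:L'\to L$ such that
\begin{equation}\label{traces}
\mathcal E^\dagger(\one)=h,\qquad \mathcal D^\dagger(h)\le\one,
\end{equation}
and moreover $\|\mathcal D\mathcal E-\id\|_\diamond\le\eta$, $\kappa(\mathcal E)\le(1+\eta)\lambda$, and $\kappa(\mathcal D)\le(1+\eta)/\lambda$.
\end{lemma}

The construction stores the memory as a missing copy among many copies of a PPT state. It was suggested by port-based teleportation and its use in nonlocal computation \cite{IH08,BK11}. We also use a shield familiar from private states \cite{HPHH08}. For $m\geq2$ a power of two, let $(u_{ij})$ be the Sylvester--Hadamard matrix with entries $\pm1$, and set
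\begin{equation}\label{shield}
\Omega=\sum_{i,j=1}^mu_{ij}|ij\rangle\langle ji|,\qquad \Pi=\sum_{i=1}^m|ii\rangle\langle ii| .
\end{equation}
Then $\Omega$ is a traceless Hermitian unitary, and $\pm\Omega^\Gamma\le\sqrt m\,\Pi$.

\emph{Proof of Lemma~\ref{weight}.} Call a channel \emph{mirrored} if it is a PPT channel followed by an exchange of Alice's and Bob's systems. The PPT property is symmetric in the parties, so the exchange may equally come first, and the composition of two mirrored channels is PPT. Define $\bar\kappa$ like $\kappa$, with $\mathcal S$ mirrored. Then $\kappa(\mathcal A_2\mathcal A_1)\le\bar\kappa(\mathcal A_2)\bar\kappa(\mathcal A_1)$.

Assume first that $(h^{-1})^\Gamma\ge0$, and let $\mu>0$. We construct a sequence of pairs satisfying \eqref{traces} and
\begin{equation}\label{mirror}
\mathcal D\mathcal E\to\id,\qquad\bar\kappa(\mathcal E)\le\mu+\|h^\Gamma\|,\qquad\bar\kappa(\mathcal D)\le1/\mu+o(1).
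\end{equation}

\emph{Construction.} Let $P$ be a copy of $L$ with ownership reversed, so that $|i\rangle_L=|a,b\rangle$ corresponds to $|i\rangle_P=|b,a\rangle$. Put $Z=\Tr h^{-1}$. Then $\omega=(h^{-1})^T/Z$ is a PPT state on $P$. A \emph{port} consists of $P$ and a shield, in the state $\varpi=\omega\otimes\one/m^2$. Take $N=\lceil\mu Zm\rceil$ ports. Enlarge each party's share of $P$ by a vector $|\bot\rangle$, and let $L'$ consist of the $N$ enlarged ports. Define operators from $L$ and the original ports to $L'$ by
\[
X_i=|\bot\bot\rangle\langle i|_P\otimes\Omega,\qquad
V=\sum_{t,i}\langle i|_L\otimes(X_i)_t,\qquad
V'=\sum_{t,i}\langle i|_L\otimes(X_i\omega^{-1})_t ,
\]
where the subscript $t$ indicates the port. Terms with different $t$ have orthogonal ranges.

Fix an informationally complete local measurement on $P$. Let $T$ be the effect that applies it to $l$ copies and accepts if the frequencies are within $l^{-1/4}$ of the probabilities for $\omega$. Both $T$ and $T^\Gamma$ lie between $0$ and $\one$. For a uniformly random set $J$ of $l$ ports, let $T_J$ act on these ports, and let $V_J$ be $V$ without the terms $t\in J$. Set
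\[
\mathcal E(\rho)=\frac1{NZ}V'(\rho\otimes\varpi^{\otimes N})V'^\dagger,\qquad
\mathcal D(\rho')=\frac ZN\,\mathbb E_J\Tr_{\rm ports}[T_JV_J^\dagger\rho'V_J].
\]
We let $m\to\infty$ first and $l\to\infty$ afterwards.

\emph{Traces and recovery.} We have $\Tr\mathcal E(|i\rangle\langle j|)=\langle i|\omega^{-1}|j\rangle/Z=\langle j|h|i\rangle$, so $\mathcal E^\dagger(\one)=h$. Next,
\[
\frac1NV_J^\dagger V'=\sum_{i,j}|i\rangle\langle j|_L\otimes\frac1N\sum_{t\notin J}\big(|i\rangle\langle j|\omega^{-1}\big)_t .
\]
The operator $|i\rangle\langle j|\omega^{-1}$ has mean $\delta_{ij}$ in $\omega$, so its average over the ports tends to $\delta_{ij}$ in mean square in $\omega^{\otimes N}$. Thus $\mathcal D\mathcal E\to\Tr[T\omega^{\otimes l}]\id$, and this factor tends to one with $l$.

Put $f=\mathbb E_JT_J$. As $\|V\|^2=O(N)$ and $\|V-V_J\|^2=O(l)$, we have $\mathcal D^\dagger(h)=\frac ZNV(h\otimes f)V^\dagger+o(1)$ in norm. The norm of the first term equals that of $f^{1/2}(\frac1N\sum_tg_t)f^{1/2}$, where
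\[
g=Z\sum_{i,j}h^{1/2}|i\rangle\langle j|h^{1/2}\otimes|i\rangle\langle j|_P .
\]
Since $\Tr_P[g\omega]=Zh^{1/2}\omega^Th^{1/2}=\one$, we can write $g=\one+\sum_\alpha M_\alpha\otimes H_\alpha$ with Hermitian $H_\alpha$ and $\Tr H_\alpha\omega=0$. Hence, with $\bar H_\alpha=\frac1N\sum_t(H_\alpha)_t$,
\[
\|\mathcal D^\dagger(h)\|\le1+\sum_\alpha\|M_\alpha\|\,\|\bar H_\alpha f\bar H_\alpha\|^{1/2}+o(1).
\]
The norm $\|\bar H_\alpha f\bar H_\alpha\|$ is attained on a permutation-invariant state. Up to $O(l/N)$, it is the expectation of $H_\alpha\otimes T\otimes H_\alpha$ in the marginal of that state on $l+2$ copies of $P$. By the finite de Finetti theorem \cite{CKMR07}, this marginal is within $O(l/N)$ in trace norm of a mixture of states $\tau^{\otimes(l+2)}$. The limit superior of the norm is therefore at most $\max_\tau(\Tr H_\alpha\tau)^2\Tr[T\tau^{\otimes l}]$, which tends to zero with $l$ by Chebyshev's inequality. Dividing $\mathcal D$ by $1+o(1)$ now gives \eqref{traces}.

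\emph{Costs.} For $t\ne s$, let $\mathcal J_{ts}(|i\rangle\langle j|)=(X_i)_t\otimes(X_j^\dagger)_s$, and define the isometry $v_{ts}|a,b\rangle=|\bot,a\rangle_t|b,\bot\rangle_s$. Evaluation on matrix units gives
\[
\mathcal J_{ts}^\Gamma(\rho)=v_{ts}\,\rho\,v_{st}^\dagger\otimes\Omega^\Gamma\otimes\Omega^\Gamma .
\]
Since $\Ad(v_{ts}\pm v_{st})\ge0$, it follows that
\begin{equation}\label{pair}
\pm(\mathcal J_{ts}+\mathcal J_{st})^\Gamma\le m\,(\Ad v_{ts}+\Ad v_{st})\otimes\Pi\otimes\Pi .
\end{equation}
Now
\[
\mathcal E=\frac1{NZm^4}\sum_{t\ne s}\mathcal J_{ts}\otimes\varpi^{\otimes(N-2)}+\sigma\Tr[h\,\cdot]
\]
for a PPT state $\sigma$. Each $\Ad v_{ts}$ is mirrored, and $\Pi/m$ is a separable state. Thus $\bar\kappa(\mathcal E)\le(N-1)/(Zm)+\|h^\Gamma\|$.

Apply \eqref{pair} also to the terms $t\ne s$ of $\mathcal D^\dagger$, using $T^\Gamma\le\one$ and $\Pi\le\one$, and take adjoints. The corresponding part of $\pm\mathcal D^\Gamma$ is bounded by $Zm/N$ times the following operation. Alice checks that she has exactly one $\bot$, at a port $t$, and Bob checks that he has exactly one, at a port $s\ne t$. Alice keeps her share of $P_s$, Bob keeps his share of $P_t$, and they exchange these shares. This is a branch of an LOCC instrument followed by an exchange, so it is dominated by a mirrored channel. The terms $t=s$ of $\mathcal D$ give $\frac ZN\one_L\Tr[T'\,\cdot]$ with $0\le T'^\Gamma\le\one$. Hence $\bar\kappa(\mathcal D)\le Zm/N+Z|L|/N$, which proves \eqref{mirror}.

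\emph{General $h$.} For small $\epsilon>0$, the operator $h_+=h\otimes\Phi_2+\epsilon\one\otimes(\one-\Phi_2)$ has $(h_+^{-1})^\Gamma\ge0$ and $\|h_+^\Gamma\|\le\|h^\Gamma\|$. Let $\mathcal E_0$ append $\Phi_2$ and let $\mathcal D_0$ apply $\Tr[\Phi_2\,\cdot]$ to it, at costs at most $2$ and $1/2$. Then $\mathcal E_0^\dagger(h_+)=h$ and $\mathcal D_0^\dagger(h)\le h_+$. Choose $(\mathcal E_1,\mathcal D_1)$ from \eqref{mirror} for $h_+$ and $\mu=4\|h^\Gamma\|/\eta$. Then choose $(\mathcal E_2,\mathcal D_2)$ for the weight $\one$ on the output of $\mathcal E_1$ and $\mu=4/\eta$. The maps $\mathcal E_2\mathcal E_1\mathcal E_0$ and $\mathcal D_0\mathcal D_1\mathcal D_2$ satisfy \eqref{traces}, and their composition is as close to $\id$ as we wish. The two exchanges cancel, so their costs are at most $(1+\eta/4)^2\lambda$ and $1/\lambda+o(1)$. \hfill$\square$

\emph{Proof of Proposition~\ref{realize}.} We may assume that $\kappa(w)<c$ and that all $Y_j>0$. Indeed, we can replace $w$ by $(1-\epsilon)w$ and $t_j$ by $(1-\epsilon)t_j+\epsilon\prod_{i\le j}(\Tr x_i/|I|)$, and let $\epsilon\to0$ at the end.

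The Choi network for $w'=t_r-w$ costs at most $d^r$. For large $\beta$, put $M_1=\lfloor\beta/c\rfloor$ and $M_0=\lfloor\beta/d^r\rfloor$. Append state preparations to a network for $w$ and to this Choi network, and add the two. We obtain a network $(\mathcal P_j)$ of cost at most $2\beta$ that computes
\begin{equation}\label{flag}
w\,|11\rangle\langle11|\otimes\Phi_{M_1}+w'\,|00\rangle\langle00|\otimes\Phi_{M_0}.
\end{equation}
The trace of \eqref{flag} is $t_r$. Let $\xi$ be the state \eqref{flag} with $\N$ in all slots. Below, $O(\cdot)$ refers to $\eta\to0$ with this network fixed.

\emph{Weights.} Write $\mathcal P_j=\Tr_{E_j}\circ\Ad V_j$, where $E_j$ consists of qubits assigned to Alice. Keep all of them in the memory, which becomes $L_jE_0\cdots E_{j-1}$. Define operators $\Lambda_j$ from $(\hat IO)^{j-1}\hat I$ to this memory by
\[
V_0=(\Lambda_1\otimes\one_I)|\Upsilon\rangle,\qquad V_j(\Lambda_j\otimes\one_O)=(\Lambda_{j+1}\otimes\one_I)(\one\otimes|\Upsilon\rangle)\quad(0<j<r).
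\]
The operator held after slot $j$ is $\Ad(\Lambda_j\otimes\one_O)(x_1\otimes\cdots\otimes x_j)$. The Choi branch contributes a positive multiple of $\prod_{i\le j}\Tr x_i$ to its trace, so $\Lambda_j$ is injective. Let $\Sigma_j$ project onto its range. Let $h_j^0$ be the operator supported there with $\Lambda_j^\dagger h_j^0\Lambda_j=Y_j$. Put $h_{r+1}=\one$, $h_0=1$, and, for $j=r,\dots,1$,
\[
h_j=h_j^0+\eta^{-1}\|V_j\|^2\|h_{j+1}\|(\one-\Sigma_j).
\]
Then $h_j>0$ and $\|h_j\|\leq\eta^{-O(1)}$. By \eqref{comb}, the compression of $V_j^\dagger h_{j+1}V_j$ by $\Sigma_j\otimes\one_O$ is $h_j^0\otimes\one_O$. For $j=r$, this holds because the trace of \eqref{flag} is $t_r$. Every $X\ge0$ and projector $\Sigma$ satisfy $X\le(1+\eta)[\Sigma X\Sigma+\eta^{-1}\|X\|(\one-\Sigma)]$. Together with $V_0^\dagger h_1V_0=\Tr Y_1=1$, this gives
\begin{equation}\label{sub}
V_j^\dagger h_{j+1}V_j\le(1+\eta)h_j\qquad(0\le j\le r),
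\end{equation}
with identities on $I$ and $O$ understood.

\emph{Hiding the environments.} The maps $\Ad V_j$ may be expensive, so we hide $E_j$, as in \cite{DHT03}. Suppose that it has $g$ qubits. Let $\mathcal H_j$ apply a uniformly random Pauli operator and store each of its $2g$ key bits $b$ in a state $(\one+(-1)^b\Omega)/m^2$. The two states are orthogonal, so a channel $\mathcal R_j$ satisfies $\mathcal R_j\mathcal H_j=\id$. Expand $\mathcal H_j$ in $\Omega$. The term without $\Omega$ discards $E_j$ and prepares a maximally mixed state. Since $\kappa(\Omega/m^2)\le m^{-1/2}$, the other terms together cost at most $(1+m^{-1/2})^{2g}-1$. With $m$ of order $\eta^{-2}$, the maps
\[
\tilde{\mathcal P}_j=(1+\eta)^{-1}\mathcal H_j\circ\Ad V_j
\]
therefore cost at most $\kappa(\mathcal P_j)+O(\eta)$. Put $\tilde h_j=(\mathcal R_0\otimes\cdots\otimes\mathcal R_{j-1})^\dagger(h_j)>0$. By \eqref{sub}, $\tilde{\mathcal P}_j^\dagger(\tilde h_{j+1})\le\tilde h_j$. The new memories have dimension $\eta^{-O(1)}$, so $\|\tilde h_j^\Gamma\|\leq\eta^{-O(1)}$.

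\emph{Removing the weights.} Apply Lemma~\ref{weight} to $\tilde h_1,\dots,\tilde h_r$. Put $\mathcal A_j=\mathcal E_{j+1}\tilde{\mathcal P}_j\mathcal D_j$, where $\mathcal D_0$ is trivial and $\mathcal E_{r+1}$ discards the hidden environments. By \eqref{traces}, each $\mathcal A_j$ is trace nonincreasing. Each $\kappa_j:=\kappa(\mathcal A_j)$ is at most $\eta^{-O(1)}$. The factors $\lambda$ cancel in the product, so $\prod_j\kappa_j\le3\beta$ for small $\eta$. Since $\|\tilde{\mathcal P}_j\|_\diamond\le\|V_j\|^2$, the network $(\mathcal A_j)$ applied to $\N$ gives $\xi$ up to $O(\eta)$ in trace norm.

\emph{Paying with ebits.} Given an integer $K_{r+1}$, define $K_j=\lceil\kappa_j(K_{j+1}+1)\rceil+2$. Complete $\mathcal A_j\otimes\Phi_{K_{j+1}}$ to a channel $\mathcal C$ by putting the missing trace into a maximally mixed output. Its cost is at most $\kappa_jK_{j+1}+1+\kappa_j\le K_j-1$, so $\pm\mathcal C^\Gamma\le(K_j-1)\mathcal S$ for a PPT channel $\mathcal S$. As in \cite{APE03}, the channel
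\[
\mathcal C\otimes\Tr[\Phi_{K_j}\,\cdot]+\mathcal S^\Gamma\otimes\Tr[(\one-\Phi_{K_j})\,\cdot]
\]
is PPT. Indeed, its partial transpose is $K_j^{-1}\sum_\pm[(K_j\mp1)\mathcal S\pm\mathcal C^\Gamma]\otimes\Tr[P_\pm\,\cdot]$, where $P_\pm$ are the symmetric and antisymmetric projectors.

These PPT channels and $r$ uses of $\N$ convert $\Phi_{K_0}$ into a state $\xi'$. This state dominates the output of $(\mathcal A_j)$ tensored with $\Phi_{K_{r+1}}$, so it is within $O(\eta)$ of $\xi\otimes\Phi_{K_{r+1}}$. Iterating $K_j+1\le\kappa_j(K_{j+1}+1)+4$ gives $K_0\le3\beta(K_{r+1}+1)+\eta^{-O(1)}$. We can thus choose $K_{r+1}=\eta^{-O(1)}$ with $K_0\le4\beta K_{r+1}$. By Fannes' inequality, the coherent information of $\xi'$ exceeds $\log K_0$ by
\begin{equation}\label{gain}
\gamma\ge p\log\frac{M_1}\beta+(1-p)\log\frac{M_0}\beta-2-O\!\Big(\eta\log\frac1\eta\Big).
\end{equation}

\emph{Recycling.} We show that $rQ(\N)\ge\gamma$, following \cite{BHLS03}. Assume $\gamma>0$. The Choi state of $\N$ is not PPT, and every such state yields ebits at a positive rate under PPT channels \cite{EVWW01}. So a number of uses proportional to $\ell$ supplies $\Phi_{K_0}^{\otimes\ell}$ with vanishing error. A further $r\ell$ uses convert this into $\xi'^{\otimes\ell}$. The coherent information is an achievable LOCC distillation rate \cite{DW05}, so Alice and Bob recover $\Phi_{K_0}^{\otimes\ell}$ and keep $\ell(\gamma-o(1))$ further ebits. Repeat this cycle a fixed number of times and let $\ell\to\infty$. The errors add and tend to zero. As the number of cycles grows, the rate tends to $\gamma/r$. Letting $\eta\to0$ and then $\beta\to\infty$ in \eqref{gain} completes the proof. \hfill$\square$

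\textit{Amplifying a Test}---We turn to Proposition~\ref{amplify}. We first modify $w^{\otimes k}$ so that its value has a sharp maximum, located near $\N$ in most slots. We then fill a small fraction of the slots with a random map, in the spirit of the blurring arguments of \cite{BP10,Lam25}. An integration by parts shows that the result can be divided by its small acceptance probability, up to a factor $1+o(1)$, and remain a test.

In this section, $c$, $C$, and the constants in $O(\cdot)$ depend only on $\N$. The symbol $\poly$ denotes a polynomial in $k$, which may depend on $\N$, $w$, $n$, and $\theta$. We take $k$ large with these fixed. Put $m=\lceil\theta k\rceil$, $l=\lceil\theta^5k\rceil$, and $D=d^2$. The Hilbert--Schmidt norm is $|\cdot|$, and Greek subscripts on Hermitian operators denote coordinates in an orthonormal Hermitian basis.

\emph{A convex body of maps.} For a Hermitian Choi operator $y$, define its trace defect $e(y)$ by $\Tr y(\rho)=\Tr[(\one+e(y))\rho]$. Let $\Delta=c_0\theta$, with $c_0\le1/|I|$ to be fixed, and set
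\[
\mathcal B=\{y\ge0:\ |e(y)_\alpha|\le\Delta\text{ for all }\alpha\}.
\]
This is a convex body in $\mathbb R^D$. It contains all channels, has diameter at most $3|I|$, and satisfies $|e(y)|\le\theta$. By a \emph{factor} we mean an affine function $\mathcal B\to[0,2]$. For $y_0\in\mathcal B$, the functions
\[
v(y)=\prod_\alpha\Big(1-\frac{e(y)_\alpha^2}{\Delta^2}\Big)\le \exp\Big(-\frac{|e(y)|^2}{\Delta^2}\Big),\qquad
u_{y_0}(y)=\prod_\alpha\Big(1-\frac{(y-y_0)_\alpha^2}{9|I|^2}\Big)\le \exp(-c|y-y_0|^2)
\]
are products of $O(1)$ factors.

\emph{Compensating the trace defect.} Apply a fixed informationally complete measurement to $m$ copies of $I$. Label the result by a state $\sigma$ whose outcome distribution is closest to the observed frequencies. This gives a measurement $\{T_\sigma\}$ with polynomially many outcomes. By Hoeffding's inequality, $\Tr[T_\sigma\tau^{\otimes m}]\le C\exp(-cm|\tau-\sigma|^2)$ for every state $\tau$.

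Let $F_\sigma$, acting on $I^k$, be the average of $T_\sigma$ over all sets of $m$ positions. Then $F_\sigma\ge0$ and $\sum_\sigma F_\sigma=\one$. Expanding $T_\sigma$ in products of local Weyl operators and using (C3) gives $\kappa(\Ad F_\sigma)\le|I|^{2m}$. The function $\ell_\sigma(y)=1-\frac km\Tr[\sigma e(y)]$ is a factor. Define the CP map
\[
\Xi(y)=\sum_\sigma\ell_\sigma(y)^m\;y^{\otimes k}\circ\Ad F_\sigma .
\]
If $y$ is a channel, then $\ell_\sigma(y)=1$, and the Cauchy--Schwarz inequality gives $\Xi(y)\ge y^{\otimes k}/\poly$. We claim that, for small enough $c_0$,
\begin{equation}\label{xi}
v(y)^m\|\Xi(y)\|_\diamond\le\poly\qquad(y\in\mathcal B).
\end{equation}

Write $e=e(y)$ and $a=\one+e$. Every permutation-invariant state on $I^k$ is bounded by $(k+1)^{|I|^2}$ times a mixture of states $\tau^{\otimes k}$ \cite{CKR09}. Since $F_\sigma^2\le F_\sigma$, this gives
\[
\|F_\sigma a^{\otimes k}F_\sigma\|\le\|\sqrt a^{\otimes k}F_\sigma\sqrt a^{\otimes k}\|\le\poly\,\max_\tau\Tr[F_\sigma(\sqrt a\,\tau\sqrt a)^{\otimes k}].
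\]
The state $\tau'=\sqrt a\,\tau\sqrt a/\Tr a\tau$ satisfies $\Tr a\tau=1/\Tr a^{-1}\tau'\le\Tr a\tau'\le\exp(\Tr e\tau')$. Also $\ell_\sigma^m\le\exp(-k\Tr e\sigma)$. Therefore
\[
\ell_\sigma^m\|F_\sigma a^{\otimes k}F_\sigma\|\le\poly\,\max_{\tau'}\exp\big(k|e||\tau'-\sigma|-cm|\tau'-\sigma|^2\big)\le\poly\,\exp\frac{k^2|e|^2}{4cm}.
\]
Summing over $\sigma$ proves \eqref{xi} if $c_0^2\le4c$.

\emph{A sharp interior maximum.} On $\mathcal B^n$, define
\[
q_0(\vec y)=w^{\otimes k}\big(\Xi(y_1),\dots,\Xi(y_n)\big)\prod_{i=1}^nv(y_i)^{2m}u_\N(y_i)^m(\det y_i)^l .
\]
Let $q^*$ be its maximum, attained at $\vec y^{\,*}$. Evaluate $q_0$ with every $y_i$ equal to the channel $(1-\theta^5)\N+\theta^5\one/|O|$. This channel dominates $(1-\theta^5)\N$ and has determinant at least $(\theta^5/|O|)^d$. As $w(\N)\ge2^{-n\theta^4}$, we obtain
\begin{equation}\label{qstar}
q^*\ge2^{-O(\theta^4nk)} .
\end{equation}
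On the other hand, \eqref{testbound} and \eqref{xi} give $q_0(\vec y)\le\poly\prod_iv(y_i)^mu_\N(y_i)^m(\det y_i)^l$, and $\det y_i\le C$. Comparison with \eqref{qstar} shows that
\begin{equation}\label{near}
\sum_i|y_i^*-\N|^2=O(\theta^3n).
\end{equation}
It also shows that $v(y_i^*)$ and $\det y_i^*$ have positive lower bounds independent of $k$. Since $v\det$ vanishes on $\partial\mathcal B$, every $y_i^*$ has distance at least $\varrho$ from $\partial\mathcal B$, for some $\varrho>0$ independent of $k$. The polynomial $q(\vec y)=q_0(\vec y)\prod_iu_{y_i^*}(y_i)^m$ satisfies
\begin{equation}\label{peak}
q(\vec y^{\,*})=q^*,\qquad q(\vec y)\le q^*\exp\Big(-cm\sum_i|y_i-y_i^*|^2\Big).
\end{equation}

Write $\det y=\Tr[P_{\rm anti}\,y^{\otimes d}]$, with $P_{\rm anti}$ the antisymmetric projector. Each $y_i$ then occurs $r=k+O(\theta k)$ times in every term of $q$: $k$ times in a slot of $w^{\otimes k}$, and otherwise in a factor or a determinant. Give each occurrence its own variable, and average over permutations of the $r$ variables belonging to each $i$. We call these $r$ variables \emph{layer} $i$. The resulting function $f$ is affine in each variable, symmetric in each layer, and nonnegative on $\mathcal B^{nr}$. It reduces to $q$ when the variables within each layer agree.

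\emph{Moving $\N$ to the maximum.} We construct CP maps $\Theta_i$ on Choi operators that send all channels into $\mathcal B$ and send $\N$ to $y_i^*$. Call layer $i$ \emph{good} if $|y_i^*-\N|\le c_1\theta$, where $c_1$ is a small constant. By \eqref{near}, only $O(\theta n)$ layers are not good. For those, put $\Theta_i(x)=y_i^*\Tr x/|I|$. Inserting this into a slot multiplies the cost by $O(1)$.

For a good layer, write $y=y_i^*$, and let $\Sigma$ project onto the support of the Choi operator $\N$. With inverses taken on that support, put
\[
g=y\Sigma(\Sigma y\Sigma)^{-1/2}\N^{-1/2}+\one-\Sigma,\qquad z=y-g\N g^\dagger,\qquad\Theta_i(x)=gxg^\dagger+z\frac{\Tr x}{|I|}.
\]
Here $z=y-y\Sigma(\Sigma y\Sigma)^{-1}\Sigma y\ge0$ is a Schur complement. Both $g$ and $z$ are smooth in $y$ near $\N$, where they equal $\one$ and $0$. Hence $|g-\one|+|z|=O(c_1\theta)$, and $\Theta_i$ sends channels into $\mathcal B$ if $c_1$ is small. Expand $g$ in products of local Weyl operators. As in (C3), $gxg^\dagger$ is implemented by controlled local unitaries before and after $x$. Thus inserting $\Theta_i$ into a slot multiplies the cost by at most $1+O(\theta)$.

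\emph{Integration by parts.} An affine function that is nonnegative on channels agrees on channels with $\Tr[Ex]$ for some $E\ge0$. To see this, write it as $\Tr[Hx]$ on channels. Semidefinite duality, with the strictly feasible point $\one/|O|$, gives $Y$ with $Y\otimes\one\le H$ and $\Tr Y\ge0$. Take $E=H-Y\otimes\one+\one\Tr Y/|I|$. We fix such an $E$ for every function $\ell\circ\Theta_i$, where $\ell$ is a factor occurring in $f$. Evaluation at $\one/|O|$ gives $\Tr E\le2|O|$.

For $\vec\jmath=(j_1,\dots,j_n)$, define $f_{\vec\jmath}$ as follows. In layer $i$ of $f$, set the first $j_i$ variables to $\Theta_i(x_{i1}),\dots,\Theta_i(x_{ij_i})$ and the others to $z_i$. Replace every $\ell(\Theta_i(x))$ by the corresponding $\Tr[Ex]$. For each $\vec z\in\mathcal B^n$, the result is a form in the $x_{ij}$, and hence so is
\[
G_{\vec\jmath}=b_{\vec\jmath}\int_{\mathcal B^n}f_{\vec\jmath}\,d\vec z,\qquad b_{\vec\jmath}=\prod_i\binom{r-j_i+D}{D}.
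\]
Let $\vec\jmath\,'$ be obtained by increasing $j_i$ by one. Suppose that the new argument $x$ is a channel; the earlier arguments are arbitrary. Affinity and symmetry in the remaining $r-j_i$ variables give
\[
\operatorname{div}_{z_i}\big[(z_i-\Theta_i(x))f_{\vec\jmath}\big]=(r-j_i+D)f_{\vec\jmath}-(r-j_i)f_{\vec\jmath\,'} .
\]
Let $\nu$ be the outer unit normal of $\mathcal B$. The divergence theorem yields
\begin{equation}\label{parts}
G_{\vec\jmath}=G_{\vec\jmath\,'}+B_{\vec\jmath\,'},\qquad
B_{\vec\jmath\,'}=\frac{b_{\vec\jmath}}{r-j_i+D}\int\big\langle\nu(z_i),z_i-\Theta_i(x)\big\rangle f_{\vec\jmath},
\end{equation}
where $z_i$ is integrated over $\partial\mathcal B$ and the other $z_{i'}$ over $\mathcal B$. By convexity of $\mathcal B$, the inner product is nonnegative for every channel $x$. Hence $B_{\vec\jmath\,'}$ agrees with a form whenever $x$ is a channel, and we use the same symbol for that form.

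Increase $j_1$ from $0$ to $r-m$, then $j_2$, and so on. Number these steps $s=1,\dots,S$, where $S=n(r-m)$, and index $G$, $B$, and $x$ accordingly. Put
\[
w_k=\frac{G_S}{G_0},\qquad t_s=\frac1{G_0}\Big(G_s+\sum_{s'=1}^sB_{s'}\prod_{s'<s''\le s}\frac{\Tr x_{s''}}{|I|}\Big).
\]
By \eqref{parts}, these forms satisfy \eqref{test}. Thus $w_k$ is a test with at most $(1+O(\theta))nk$ slots.

\emph{Acceptance.} Continuing \eqref{parts} up to $\vec\jmath=(r,\dots,r)$, with all arguments equal to $\N$, gives
\begin{equation}\label{G0}
G_0\ge q^*\operatorname{vol}(\mathcal B)^n .
\end{equation}
For any $\vec\jmath$ and $\vec z$, put $y_i'=\frac{j_i}ry_i^*+(1-\frac{j_i}r)z_i$. Expand $q(\vec y\,')$ binomially in each layer. All terms are nonnegative, and a binomial distribution on $r$ trials gives its mode probability at least $1/(r+1)$. Hence $f_{\vec\jmath}(\N)\le(r+1)^nq(\vec y\,')$. In each boundary term $B_s$, we have $z_i\in\partial\mathcal B$ and $j_i\le r-m$, so $|y_i'-y_i^*|\ge m\varrho/r$. Equations \eqref{peak} and \eqref{G0} now give
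\[
1-w_k(\N)=\sum_{s=1}^S\frac{B_s(\N)}{G_0}\le\poly\,\exp\big(-cm^3\varrho^2/r^2\big)\longrightarrow0 .
\]

\emph{Cost.} Fix $\vec z$, the permutations in $f$, and the label $\sigma$ in each layer. The corresponding term in the integrand of $G_S$ is computed by $k$ parallel networks for $w$, with the following changes in layer $i$. The map $\Ad F_\sigma$ acts on the $k$ inputs, at cost $2^{O(m)}$. At most $m$ of the $k$ slots are filled with $z_i$, at cost $O(1)$ each, and $\Theta_i$ is inserted into the others. There are also $O(\theta k)$ factors and determinants, which cost $O(1)$ each by their Choi networks. All slots of a layer are used in parallel, so they can be called in the prescribed order.

A good layer thus multiplies the cost by $2^{O(\theta k)}$, and each of the $O(\theta n)$ other layers multiplies it by $2^{O(k)}$. The cost is subadditive, and an average of forms is a finite convex combination of them. Using \eqref{qstar} and \eqref{G0}, we conclude that $\kappa(w_k)\le2^{O(\theta nk)}\kappa(w)^k$. This proves Proposition~\ref{amplify}. \hfill$\square$

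\textit{Unitary Interactions}---Inequality \eqref{key} also gives lower bounds on the capacity, and for noiseless interactions these are tight. For an operator $V:A'B'\to AB$, let $\|V\|_\flat$ be the largest sum of Schmidt coefficients of $V|\alpha\rangle|\beta\rangle$, over unit vectors $|\alpha\rangle_{L_AA'}$ and $|\beta\rangle_{B'L_B}$. It suffices to take $L_A\simeq A'$ and $L_B\simeq B'$. For a unitary, $2\log\|V\|_\flat$ is the logarithmic-negativity entangling capacity \cite{Cam10,BrP26}. For $0<s<1$, define the complex interpolation norm
\[
\|V\|_{[s]}=\inf\ \sup_{t\in\mathbb R}\|V(it)\|^{1-s}\ \sup_{t\in\mathbb R}\|V(1+it)\|_\flat^{s}.
\]
The infimum is over bounded continuous functions $V(z)$ on $0\le\operatorname{Re}z\le1$ that are holomorphic inside and satisfy $V(s)=V$. Put $R_s(V)=\frac2s\log\|V\|_{[s]}$.

\begin{theorem}\label{unitary}
For every isometry $U:A'B'\to AB$ between finite-dimensional systems, there is a constant $C_U$ such that
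$Q(\Ad U)\le R_s(U)\le Q(\Ad U)+C_Us^{1/4}$ for $0<s<1$. In particular,
\begin{equation}
Q(\Ad U)=\lim_{s\to0}\frac2s\log\|U\|_{[s]} .
\end{equation}
\end{theorem}

\emph{Proof.} We first record the properties of $\|\cdot\|_\flat$ that we need. Expanding an input in Schmidt form shows that $V$ multiplies the sum of Schmidt coefficients by at most $\|V\|_\flat$. So this norm is submultiplicative under composition.

Its dual unit ball consists of the functionals $V\mapsto\langle\phi|V|\alpha\rangle|\beta\rangle$, where $|\alpha\rangle$ and $|\beta\rangle$ are unit vectors and all Schmidt coefficients of $|\phi\rangle$ are at most one. Indeed, this set norms $\|\cdot\|_\flat$, is compact, and is convex by taking direct sums of the references. The dual norm is therefore submultiplicative under tensor products, as is the trace norm. In finite dimension, the dual of an interpolation norm is the interpolation of the dual norms \cite[Sec.~4.5]{BL76}. Tensoring dual families thus gives $\|U^{\otimes n}\|_{[s]}\ge\|U\|_{[s]}^n$.

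Finally, if $V=\sum_iA_i\otimes B_i$, the partial transpose of left multiplication by $V$ is $X\mapsto\sum_iA_iXB_i^T$. It sends a rank-one operator of unit norm to the coefficient matrix of a vector $V|\alpha\rangle|\beta\rangle$. Its diamond norm is hence at most $\|V\|_\flat$. The same holds for right multiplication by $V^\dagger$, so $\|(\Ad V)^\Gamma\|_\diamond\le\|V\|_\flat^2$.

For the first inequality we use the three-lines theorem, which Lami \cite{Lam26} applied to PPT distillation from states. Let $w$ be the test of an $(n,M,\varepsilon)$ protocol. The number $w(\Ad V(z))$ is the squared norm of a vector that is holomorphic in $z$. It is at most $\|V(z)\|^{2n}$ by \eqref{testbound}. Partially transposing the entire protocol shows that it is also at most $\|V(z)\|_\flat^{2n}/M$. Hence $1-\varepsilon\le M^{-s}\|U\|_{[s]}^{2n}$, and $Q(\Ad U)\le R_s(U)$.

For the second inequality, let $0\le R<R_s(U)$. For large $n$, every decomposition $U^{\otimes n}=V_0+V_1$ satisfies
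\[
\|V_0\|+2^{-nR/2}\|V_1\|_\flat\ge d^{-ns}.
\]
Otherwise, constant families and the bound $\|V_0\|_\flat\le d^n\|V_0\|$ would give $\|V_0\|_{[s]}\le1$ and $\|V_1\|_{[s]}\le2\cdot2^{nsR/2}$. This contradicts $\|U^{\otimes n}\|_{[s]}\ge2^{nsR_s(U)/2}$. By the Hahn--Banach theorem, there is a linear functional $G$ with
\[
|G(V)|\le\|V\|,\qquad|G(V)|\le2^{-nR/2}\|V\|_\flat,\qquad G(U^{\otimes n})\ge d^{-ns}.
\]
Define a form by $w(\Ad V_1,\dots,\Ad V_n)=|G(V_1\otimes\cdots\otimes V_n)|^2$. The first bound means that $G(V)=\langle\phi'|V|\psi\rangle$ for unit vectors with a reference system, so $w$ is a test. The second bound and (C2) give $\kappa(w)\le2^{-nR}$, because $\|(|\phi\rangle\langle\phi|)^\Gamma\|$ is the largest squared Schmidt coefficient of $|\phi\rangle$. Now apply \eqref{key} with $\delta=2s\log d$. \hfill$\square$

The constant family gives $R_s(U)\le2\log\|U\|_\flat$. In turn, $2\log\|U\|_\flat\le R_{\max}^{2\to2}(\Ad U)$, by the amortization inequality \cite[Eq.~(3)]{BDW18} applied to pure product inputs. The bounds of \cite{FF21} do not improve on $R_{\max}^{2\to2}$ here, since the geometric R\'enyi and max-relative channel divergences coincide when the first Choi operator has rank one.

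As an example, let $U=e^{iH}$. Take $V(z)=\exp(iH\varphi(z)/\varphi(s))$ with $\varphi(z)=e^{\epsilon z^2}\cos^2(\pi z/4)$ and $\epsilon>0$. This family is bounded on the strip and unitary on the imaginary axis. Calder\'on's inequality \cite[Lemma~4.3.2]{BL76} therefore reads
\[
\ln\|U\|_{[s]}\le\int_{\mathbb R}\ln\|V(1+it)\|_\flat\,\frac{\sin\pi s}{2(\cosh\pi t+\cos\pi s)}\,dt .
\]
We have $\ln\|V(z)\|_\flat\le\|H\|_\flat|\varphi(z)|/\varphi(s)$ and $|\varphi(1+it)|\le\frac12e^\epsilon\cosh(\pi t/2)$. Letting $s\to0$ and then $\epsilon\to0$ gives
\begin{equation}\label{ham}
Q(\Ad e^{iH})\le\frac{2\|H\|_\flat}{\ln2}\int_{\mathbb R}\frac{\pi\,dt}{8\cosh(\pi t/2)}=\frac\pi{2\ln2}\|H\|_\flat .
\end{equation}
The qubit partial swap considered in \cite{BDW18}, with $p=\cos^2\tau$, is generated up to a phase by $H=\frac\tau2\sum_{a=x,y,z}\sigma_a\otimes\sigma_a$. By \eqref{ham}, its capacity is at most $3\pi\tau/(4\ln2)\approx3.40\,\tau$. Local Bell-state inputs show that its max-Rains information is at least $3\tau/\ln2-O(\tau^2)$, where $3/\ln2\approx4.33$.

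For the Ising gate $U_\tau=e^{i\tau\sigma_z\otimes\sigma_z}$ with $0<\tau\le\pi/4$, Theorem~\ref{unitary} also gives a lower bound that matches to first order. Put $\zeta=\tau+(\pi/4-\tau)z$ and
\[
G_z(V)=\tfrac14(\cos\tau)^{1-z}\Tr\big[(\one-i\tan\zeta\;\sigma_z\otimes\sigma_z)V\big].
\]
On $\operatorname{Re}z=0$, write $\zeta=\tau+iy$. The norm of $G_z$ dual to the operator norm is then $\cos\tau\cosh y/|\cos\zeta|\le1$. On $\operatorname{Re}z=1$, we have $|\tan\zeta|=1$, and local Bell-state inputs show that $|G_z(V)|\le\|V\|_\flat$. By the three-lines theorem,
\[
\|U_\tau\|_{[s]}\ge G_s(U_\tau)=(\cos\tau)^{1-s}\big[\cos\tau+\sin\tau\tan\big(\tau+(\pi/4-\tau)s\big)\big].
\]
The right side equals one at $s=0$. Differentiating there and using \eqref{ham}, we find
\begin{equation}
\Big(\frac\pi2-2\tau\Big)\tan\tau-2\ln\cos\tau\ \le\ Q(\Ad U_\tau)\ln2\ \le\ \frac{\pi\tau}2 .
\end{equation}
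Thus $Q(\Ad U_\tau)/\tau\to\pi/(2\ln2)\approx2.266$ as $\tau\to0$. The max-Rains information is at least $\log(1+\sin2\tau)$, which has slope $2/\ln2\approx2.885$. With LOCC, the Ising interaction generates approximately $1.912$ ebits per unit time \cite{BHLS03,CLVV03}. PPT assistance therefore increases the entanglement capacity even of a noiseless two-qubit gate.

\textit{Summary and Outlook}---We have shown that the PPT-assisted quantum capacity of every finite-dimensional bidirectional channel is an exponential strong converse rate for adaptive protocols. No smaller rate can replace the max-Rains information in the theorem of \cite{BDW18}. For isometric interactions, we have expressed the capacity through a single-copy norm, and we have evaluated it to first order for the Ising gate. It remains open whether the capacity of a general noisy interaction is efficiently computable, and what the optimal power of $\delta$ in Theorem~\ref{main} is. Lemma~\ref{weight} relies on the partial transpose, so the corresponding questions for LOCC assistance and for secret key call for a different argument.

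\begin{thebibliography}{99}
\bibitem{BHLS03} C.~H. Bennett, A.~W. Harrow, D.~W. Leung, and J.~A. Smolin, IEEE Trans. Inf. Theory \textbf{49}, 1895 (2003).
\bibitem{BDW18} S. B\"auml, S. Das, and M.~M. Wilde, Phys. Rev. Lett. \textbf{121}, 250504 (2018), arXiv:1812.08223.
\bibitem{DBW20} S. Das, S. B\"auml, and M.~M. Wilde, Phys. Rev. A \textbf{101}, 012344 (2020).
\bibitem{Rai01} E.~M. Rains, IEEE Trans. Inf. Theory \textbf{47}, 2921 (2001).
\bibitem{FF21} K. Fang and H. Fawzi, Commun. Math. Phys. \textbf{384}, 1615 (2021), arXiv:1909.05758.
\bibitem{FaFa21} H. Fawzi and O. Fawzi, Quantum \textbf{5}, 387 (2021).
\bibitem{FST22} O. Fawzi, A. Shayeghi, and H. Ta, arXiv:2203.02127.
\bibitem{Lam26} L. Lami, arXiv:2610.12454.
\bibitem{KBKBW26} T.~V. Kondra, R. Brinster, H. Kampermann, D. Bru\ss, and N. Wyderka, arXiv:2608.01308.
\bibitem{CT26} H.-C. Cheng and M. Tomamichel, arXiv:2609.08998.
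\bibitem{BT26} S. Beigi and M. Tomamichel, arXiv:2609.11771.
\bibitem{GJL26} M. Gao, Z. Ji, and C. Liu, arXiv:2609.27196.
\bibitem{SW26} V. Singh and M.~M. Wilde, arXiv:2612.25102.
\bibitem{WW18} X. Wang and M.~M. Wilde, arXiv:1809.09592.
\bibitem{BDWW19} S. B\"auml, S. Das, X. Wang, and M.~M. Wilde, arXiv:1907.04181.
\bibitem{GS21} G. Gour and C.~M. Scandolo, Phys. Rev. A \textbf{103}, 062422 (2021).
\bibitem{GW07} G. Gutoski and J. Watrous, in \emph{Proc. 39th ACM Symposium on Theory of Computing} (2007), p.~565.
\bibitem{CDP09} G. Chiribella, G.~M. D'Ariano, and P. Perinotti, Phys. Rev. A \textbf{80}, 022339 (2009).
\bibitem{IH08} S. Ishizaka and T. Hiroshima, Phys. Rev. Lett. \textbf{101}, 240501 (2008).
\bibitem{BK11} S. Beigi and R. K\"onig, New J. Phys. \textbf{13}, 093036 (2011).
\bibitem{HPHH08} K. Horodecki, \L. Pankowski, M. Horodecki, and P. Horodecki, IEEE Trans. Inf. Theory \textbf{54}, 2621 (2008).
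\bibitem{CKMR07} M. Christandl, R. K\"onig, G. Mitchison, and R. Renner, Commun. Math. Phys. \textbf{273}, 473 (2007).
\bibitem{DHT03} D.~P. DiVincenzo, P. Hayden, and B.~M. Terhal, Found. Phys. \textbf{33}, 1629 (2003).
\bibitem{APE03} K. Audenaert, M.~B. Plenio, and J. Eisert, Phys. Rev. Lett. \textbf{90}, 027901 (2003).
\bibitem{EVWW01} T. Eggeling, K.~G.~H. Vollbrecht, R.~F. Werner, and M.~M. Wolf, Phys. Rev. Lett. \textbf{87}, 257902 (2001).
\bibitem{DW05} I. Devetak and A. Winter, Proc. R. Soc. A \textbf{461}, 207 (2005).
\bibitem{BP10} F.~G.~S.~L. Brand\~ao and M.~B. Plenio, Commun. Math. Phys. \textbf{295}, 791 (2010).
\bibitem{Lam25} L. Lami, IEEE Trans. Inf. Theory \textbf{71}, 4454 (2025).
\bibitem{CKR09} M. Christandl, R. K\"onig, and R. Renner, Phys. Rev. Lett. \textbf{102}, 020504 (2009).
\bibitem{Cam10} E.~T. Campbell, arXiv:1007.1445.
\bibitem{BrP26} T. Brambilla and P. Perinotti, arXiv:2612.17726.
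\bibitem{BL76} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction} (Springer, 1976).
\bibitem{CLVV03} A.~M. Childs, D.~W. Leung, F. Verstraete, and G. Vidal, Quantum Inf. Comput. \textbf{3}, 97 (2003).
\end{thebibliography}

\end{document}
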